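# The Price of Principal Components in Highly Adaptive Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component highly adaptive (PC-HA) estimators replace the indicator basis of the Highly Adaptive Lasso (HAL) by the principal components of its design matrix. When all components are kept, nothing is lost at the observed covariates. We show that a power of $n$ can be lost in prediction, and we determine that power for zero-order splines, squared error loss, bounded outcomes and unrestricted covariate distributions. Suppose that HAL's working model, with bounded $L_1$-norm, approximates the regression function to squared error $n^{-\gamma}$, where $2/3\le\gamma\le1$. Up to logarithms, the worst-case squared error of the best function in the PC model is then $n^{-\gamma/(\gamma+1)}$, and the suitably tuned generalized lasso and ridge estimators attain it. With clipped predictions, these two full-rank estimators have exact worst-case rate $n^{-2\gamma/(3\gamma+1)}$. At $\gamma=2/3$ the exponents are $2/5$ and $4/9$. For each $\gamma$, both lower bounds hold for all large $n$ at one bivariate distribution on which HAL attains $n^{-2/3}$. Its covariate density is unbounded, and its regression function has any prescribed finite smoothness.

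## 1. Introduction

The Highly Adaptive Lasso minimizes an empirical risk over linear combinations of $N=n(2^d-1)$ indicators, subject to a bound on the $L_1$-norm of the coefficients [5]. This bound controls the sectional variation norm and leads to squared error $n^{-2/3}$, up to logarithms, in every fixed dimension [6, 7, 8].

García Meixide, Wang, Schuler and van der Laan [1] reduce the $N$ coefficients to at most $n$ by passing to the principal components of the design matrix. They define three estimators, PC-HAGL, PC-HAL and PC-HAR, and obtain the HAL rate for them under two kinds of conditions. First, HAL's starting model must approximate the target well. Second, a good approximation must keep a small norm when it is moved into the PC model. Only the first kind is needed for HAL itself.

We determine what remains when the second kind is dropped. The HAL rate is then out of reach, and the obstruction lies in the PC model. We construct a distribution on which HAL has squared error $n^{-2/3}$, while **every** function in the PC model has squared error at least $n^{-2/5}$, both up to logarithms. No penalty, rank or tuning rule avoids this. Conversely, the first condition alone guarantees the rate $n^{-2/5}$ for suitably tuned PC-HAGL and PC-HAR, for every covariate distribution. Clipping their predictions improves the exact worst-case exponent to $4/9$.

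### 1.1. Statistical estimation problem

We observe $n$ independent copies of $(X,Y)\sim P_0$, with $X\in[0,1]^d$, $|Y|\le1$ and $d$ fixed. The target is $\psi_0(x)=E(Y\mid X=x)$. For squared error loss, the loss-based dissimilarity is
$$d_0(f,\psi_0)=P_0(f-\psi_0)^2 .$$
Write $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$, and let $[f]$ denote $f$ clipped to $[-1,1]$. As in [1], $O^+$ and $O_P^+$ suppress a fixed power of $\log n$. The symbol $\lesssim$ suppresses a constant.

### 1.2. The finite dimensional starting working model

For each observation $i$ and nonempty $s\subset\{1,\dots,d\}$, let $\phi_{s,i}(x)=1\{x_s\ge X_{i,s}\}$. Put $\psi_\beta=\sum_{s,i}\beta_{s,i}\phi_{s,i}$. HAL with radius $M$ is least squares over $\|\beta\|_1\le M$. Our only further assumption is that this model approximates the target.

**Assumption 1 (Approximation by the starting model).** For some $M<\infty$ and $\gamma\in[2/3,1]$,
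$$\min_{\|\beta\|_1\le M}d_0(\psi_\beta,\psi_0)=O_P^+(n^{-\gamma}).$$

The case $\gamma=2/3$ is the approximation requirement in Assumption 3 of [1], except that we take the oracle within the $L_1$-ball instead of assuming that the unconstrained oracle lies in it. The case $\gamma=1$ is the rate known under an absolute continuity condition [8, Lemma 8].

### 1.3. Historical context and literature review

The closest results are in [1] and its revised version [2]. The revision proves the HAL rate for PC-HAR and PC-HAGL when the covariate density is bounded above and below and the target has bounded section densities. It shows that a jump can defeat a truncated PC model, or a ridge radius of order $n^{-1/2}$. It also notes that full-rank projection can increase the $L_1$-norm [2, Section 3.3]. Our lower bound concerns the entire full-rank model.

Closed forms for PC-HAL and PC-HAR appear in [3]. Highly Adaptive Ridge attains the HAL rate when the section measures of the target have square-integrable densities with respect to the covariate marginals [4]. Our upper bound takes from [1, 2, 4] the use of an approximation with small Euclidean norm. We obtain one from Assumption 1 alone by averaging over subsamples.

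Linear estimators cannot beat $n^{-1/2}$ over a univariate variation ball [9]. This anticipates the exponent for PC-HAR at $\gamma=1$, but does not constrain PC-HAGL. Warmuth and Vishwanathan [10] showed that weight vectors in the span of the training instances can fail on sparse problems. Their argument is a rank bound for many orthogonal targets. Here there are two covariates and one fixed target, and HAL dictates the features. Our construction uses concurvity [11] and alternating sums along axis-parallel paths, a classical device for additive functions [12].

## 2. The PC-working model and the PC-HA estimators

Let $H$ be the $n\times N$ matrix of basis functions evaluated at the observations, and let $\mathcal V_n\subset\mathbb R^N$ be its row space. The eigenvectors of $H^\top H$ with nonzero eigenvalues span $\mathcal V_n$. The PC-working model of [1] is therefore
$$D(\mathcal E_n)=\{\psi_\beta:\beta\in\mathcal V_n\}.$$
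The three estimators with radius $C$ minimize the squared error over $\beta\in\mathcal V_n$ under the following constraints.

1. **PC-HAGL:** $\|\beta\|_1\le C$.
2. **PC-HAL:** the coordinates of $\beta$ in the eigenvector basis have $L_1$-norm at most $C$.
3. **PC-HAR:** $\|\beta\|_2\le C$.

Let $D^+(\mathcal E_n)$ consist of the functions in $D(\mathcal E_n)$ plus arbitrary constants. It contains all three estimators, including their centered and truncated versions in [2, 3].

Every $\beta\in\mathcal V_n$ equals $H^\top a$ for some $a\in\mathbb R^n$. If we regard $a$ as a signed measure on the observations, this reads
$$\beta_{s,i}=a\{x:x_s\ge X_{i,s}\}. \tag{1}$$

## 3. Convergence rates

We start with the lower bounds. All proofs are in the Appendix.

**Theorem 1 (Lower bounds for PC-HA).** Let $\gamma\in[2/3,1]$ and let $\rho\ge0$ be an integer. There are a constant $K$ and a distribution $P_0$ on $[0,1]^2\times\{-1,1\}$, not depending on $n$, with the following properties. The covariate has a Lebesgue density, and $\psi_0\in C^\rho([0,1]^2)$ has sectional variation norm at most $1$. Moreover:

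(i) Assumption 1 holds with $M=1$, and HAL with radius $1$ has dissimilarity $O_P^+(n^{-2/3})$.

(ii) With probability tending to one,
$$\inf_{f\in D^+(\mathcal E_n)}d_0(f,\psi_0)\ \ge\ n^{-\gamma/(\gamma+1)}(\log n)^{-K}.$$

(iii) Let $\hat\psi_C$ be PC-HAGL or PC-HAR with radius $C$, as defined in Section 2. With probability tending to one,
$$\inf_{C\ge0}d_0([\hat\psi_C],\psi_0)\ \ge\ n^{-2\gamma/(3\gamma+1)}(\log n)^{-K}.$$

The infimum in (iii) is taken after the data are drawn, so it covers cross-validation and undersmoothing. Both exponents are attained.

**Theorem 2 (Rates without a norm-control assumption).** Suppose that Assumption 1 holds, in any fixed dimension and for any covariate distribution. Let $\hat\psi$ be PC-HAGL with radius $2^{d+2}MV$, or PC-HAR with radius $2^{d+2}MV/\sqrt N$.

(i) If $V=n^{1/(2\gamma+2)}$, then $d_0(\hat\psi,\psi_0)=O_P^+(n^{-\gamma/(\gamma+1)})$.

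(ii) If $V=n^{1/(3\gamma+1)}$, then $d_0([\hat\psi],\psi_0)=O_P^+(n^{-2\gamma/(3\gamma+1)})$.

Define the worst-case exponent of a procedure as the largest $\tau$ such that, with its best tuning, its dissimilarity is $O_P^+(n^{-\tau})$ for every $d$ and every $P_0$ satisfying Assumption 1 with the given $\gamma$.

**Corollary 1.** The worst-case exponents are as follows.

| Procedure | Exponent | $\gamma=2/3$ | $\gamma=1$ |
|---|---|---|---|
| Best function in $D^+(\mathcal E_n)$ | $\gamma/(\gamma+1)$ | $2/5$ | $1/2$ |
| PC-HAGL, PC-HAR | $\gamma/(\gamma+1)$ | $2/5$ | $1/2$ |
| Clipped PC-HAGL, clipped PC-HAR | $2\gamma/(3\gamma+1)$ | $4/9$ | $1/2$ |

Thus retaining HAL's $L_1$-constraint gives no better worst-case exponent than ridge regression.

For $\gamma<1$ these exponents are below $1/2$, which matters for plug-in estimation. The functional $\Phi(\psi)=P_0\psi^2$ has second-order remainder
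$$\Phi(\psi)-\Phi(\psi_0)+2P_0\{\psi(Y-\psi)\}=-d_0(\psi,\psi_0).$$
In the example with $\gamma<1$, the $o_P(n^{-1/2})$ remainder condition of [1, Theorem 4] therefore fails for every estimator in the PC model.

If the distribution may depend on $n$, the PC model can miss a target that HAL represents exactly.

**Proposition 1 (No uniform consistency).** For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For every large $n$, there is a finitely supported $P_0$ with $d=2$ such that, with probability at least $1-\delta$, the target is one of the basis functions $\phi_{s,i}$ and
$$\inf_{f\in D^+(\mathcal E_n)}d_0(f,\psi_0)\ge c_\delta .$$

The rate theorems of [1] are conditional on norm control, so these results do not contradict them. They do show that the constraint defining PC-HAGL cannot supply that control, as the discussion of Assumption 7 in [1] suggests it does.

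Our results have three limits. The density in Theorem 1 is neither bounded above nor bounded away from zero. For PC-HAL we prove only the unclipped lower bounds. The powers of $\log n$ are not optimized.

## 4. A least favorable distribution

### 4.1. The covariates

For $j\ge3$ let
$$Q_j=\Big[1-\frac1j,\,1-\frac1{j+1}\Big]\times\Big[\frac1{j+1},\,\frac1j\Big].$$
Interior points of different squares are incomparable in the coordinatewise order. In $Q_j$ put $m=2^j$ and $\eta=e^{-m}$. Use increasing affine coordinates $(x,y)$ that identify $Q_j$ with $[-12m,12m]^2$.

Define a staircase by
$$F(x)=\min\{\max(\lfloor|x|\rfloor,m),\,2m\}-\frac{3m-1}2\qquad\text{for } m/2<|x|<3m,$$
and $F(x)=0$ otherwise. Let $J_g$ be its jump at $g$. Its jump set is
$$\mathcal G=\{\pm m/2,\ \pm(m+1),\dots,\pm2m,\ \pm3m\}.$$
The absolute jumps are $(m-1)/2$ at $\pm m/2$, $(m+1)/2$ at $\pm3m$, and $1$ elsewhere. Hence $\sum_g|J_g|=4m$.

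Let $U$, $u$, $\theta$ and $p$ be independent and uniform on $[0,1]$, $[-1/8,1/8]$, $[1/3,2/3]$ and $\{m,\dots,2m-1\}$, respectively. Independently, draw $g\in\mathcal G$ with probability $|J_g|/(4m)$. Put
$$r=p+\theta,\qquad h=3m-r+\eta U .$$
The square $Q_j$ carries five components. Here $\omega_j=c_0j^{-2}$, with $c_0$ chosen to make the total mass over all squares equal to one.

| Component | Mass | Point |
|---|---|---|
| Sides | $\omega_jm^{-2\gamma}$ | a uniform choice among $(r+1,h)$, $(-r,h)$, $(-r,-h)$, $(r,-h)$ |
| Center | $\omega_jm^{-2}$ | $(u,\,-u+\eta U)$ |
| Lower wall | $\omega_j$ | $(g+u,\ g+u-8m+\eta U)$ |
| Left wall | $\omega_j$ | $(g+u-8m+\eta U,\ g+u)$ |
| Background | $\omega_jm^{-2\gamma-2}$ | uniform on $\mathcal B=\{m/2<\lvert x\rvert,\lvert y\rvert<12m\}$ |

Each component has a Lebesgue density. The sides trace a diamond whose upper right side is shifted by one unit. We call the sides and center together the *core*, and the part of a wall with a given $g$ its *cluster* $g$.

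No coordinate of a core point is within $1/8$ of $\mathcal G$. Since $\lfloor r\rfloor+\lfloor h\rfloor=3m-1$,
$$F(x)+F(y)=1\{(x,y)\text{ is on the upper right side}\}\quad\text{on the core}. \tag{2}$$

### 4.2. The target

Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[1/2,\infty)$. Put $c_j=j^{-2\rho-2}$. Define $\psi_0$ as the sum over $j$ of $c_j\sigma(x/m)\sigma(y/m)$, with each term written in the coordinates of $Q_j$. Let $Y\in\{-1,1\}$ have conditional mean $\psi_0(X)$.

In the original coordinates, the derivatives of the $j$th term up to order $\rho$ are $O(j^{-2})$, so $\psi_0\in C^\rho$. Also, $\psi_0$ is the distribution function of a measure of mass $\sum_jc_j<1/2$, and this mass is its sectional variation norm. On the components in $Q_j$ it equals $c_j1\{x>1,y>1\}$.

One basis function with its knot in the center reproduces $\psi_0$ on the sides. By (2), so does an additive staircase of height of order $c_jm$. The proof shows that the observations in the walls tie these representations together. A function in the PC model that fits the sides must also be large on the background, where there are no observations.

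## Notation Index

| Symbol | Description |
|---|---|
| $H$, $\mathcal V_n$ | HAL design matrix and its row space |
| $D^+(\mathcal E_n)$ | Full-rank PC model with a free intercept |
| $[f]$ | $f$ clipped to $[-1,1]$ |
| $\xi$ | Vector of errors $Y_i-\psi_0(X_i)$ |
| $\beta_i^x,\beta_i^y,\beta_i^{xy}$ | For $d=2$, the three coefficients with knot $X_i=(x_i,y_i)$ |
| $m$, $\eta$, $\omega_j$, $c_j$ | Resolution, thickness, wall mass and signal height in $Q_j$ |

## Appendix A. Bounds valid for every covariate distribution

An orthant is a set $\{x:x\ge t\}$. Put $\Lambda=(1+\log_2n)^d$. The first lemma is the standard dyadic decomposition. The second uses it in the projection argument of [13].

**Lemma 1.** For any $n$ points and any $\ell\ge1$, there is a subspace $W\subset\mathbb R^n$ of dimension at most $\Lambda n/\ell$ such that every orthant indicator on these points is within Euclidean distance $\sqrt{\Lambda\ell}$ of $W$.

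*Proof.* Rank the points in decreasing order in each coordinate, breaking ties arbitrarily. A box consists of the points whose $d$ ranks lie in prescribed dyadic intervals of length at most $n$. Each point lies in at most $\Lambda$ boxes, so at most $\Lambda n/\ell$ boxes contain $\ell$ or more points. Let $W$ be the span of their indicators. An orthant is a disjoint union of at most $\Lambda$ boxes. Discarding those with fewer than $\ell$ points removes at most $\Lambda\ell$ points. ∎

**Lemma 2.** For deterministic $\ell=\ell_n\ge1$, put $A^2=\Lambda n\log n/\ell$ and $B^2=4\Lambda\ell\log n$. With probability tending to one,
$$\langle\xi,H\delta\rangle\le A\|H\delta\|_2+B\|\delta\|_1\qquad\text{for all }\delta\in\mathbb R^N .$$

*Proof.* Condition on the covariates, and let $P_W$ project onto the space in Lemma 1. Since $E\|P_W\xi\|_2^2\le\dim W$, we have $\|P_W\xi\|_2\le A$ except with probability $1/\log n$. By Hoeffding's inequality, $|\langle\xi,(I-P_W)H_j\rangle|\le B$ for every column $H_j$, except with probability $2Nn^{-2}$. Now split $H\delta$ along $W$ and $W^\perp$. ∎

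**Lemma 3.** Let $1\le V\le n$ be deterministic. Suppose that $\|\hat\beta\|_1,\|\beta^*\|_1\le V$, that $\|Y-H\hat\beta\|_2\le\|Y-H\beta^*\|_2$, and that $\|\psi_{\beta^*}-\psi_0\|_n^2=O_P^+(b_n)$. Then
$$d_0([\psi_{\hat\beta}],\psi_0)=O_P^+\big(b_n+(V/n)^{2/3}\big),\qquad d_0(\psi_{\hat\beta},\psi_0)=O_P^+\big(b_n+(V/n)^{2/3}+V^2/n\big).$$

*Proof.* Put $\epsilon=(V/n)^{1/3}$ and $\ell=\epsilon^{-2}$. Let $\hat e$ and $e^*$ be the vectors of values of $\psi_{\hat\beta}-\psi_0$ and $\psi_{\beta^*}-\psi_0$ at the observations. Lemma 2 gives
$$\tfrac12\|\hat e\|_2^2\le\tfrac12\|e^*\|_2^2+A(\|\hat e\|_2+\|e^*\|_2)+2BV .$$
Hence $\|\psi_{\hat\beta}-\psi_0\|_n^2=O_P^+(b_n+\epsilon^2)$. It remains to pass to $d_0$. Let $\mathcal F_V$ be the nonrandom class of combinations of orthant indicators with coefficient $L_1$-norm at most $V$.

For the unclipped bound we use [14, Theorem 1] with response $\psi_0(X)$. For a class with worst-case Rademacher complexity $\mathfrak R_n$ and squared errors bounded by $b$, it gives, with probability at least $1-1/n$ and uniformly over the class,
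$$d_0(f,\psi_0)\le2\|f-\psi_0\|_n^2+O\big(\mathfrak R_n^2\log^3n+b\log n/n\big).$$
Orthants cut out at most $(n+1)^d$ subsets of $n$ points. Thus $\mathcal F_V$ has $\mathfrak R_n^2=O^+(V^2/n)$, and we may take $b=(V+1)^2$. The second assertion follows.

For the clipped bound we use [15, Theorem 11.2]. For a class of functions bounded by $2$, it states that
$$P\{\exists f:\ (P_0f^2)^{1/2}>2\|f\|_n+t\}\le3\,E\mathcal N_{2n}(\sqrt2\,t/24)\,e^{-nt^2/1152},$$
where $\mathcal N_{2n}$ is the covering number in the empirical $L_2$-norm of $2n$ observations.

Apply Lemma 1 to these $2n$ points, and use that norm. The projection of $\mathcal F_V$ onto $W$ lies in a ball of radius $V$ and dimension $O^+(n\epsilon^2)$. Its projection onto $W^\perp$ lies in the convex hull of at most $2(2n+1)^d$ vectors of squared norm $O^+(V^2\ell/n)$. By Maurey's sampling argument [16], each point of that hull is within $\epsilon$ of an average of $O^+(V^2\ell/(n\epsilon^2))=O^+(n\epsilon^2)$ of these vectors. Therefore $\log\mathcal N_{2n}(2\epsilon)=O^+(n\epsilon^2)$.

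The same bound holds for $\{[f]-\psi_0:f\in\mathcal F_V\}$. Take $t$ equal to $\epsilon$ times a large enough power of $\log n$, and use $|[f]-\psi_0|\le|f-\psi_0|$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 4.** Suppose that Assumption 1 holds, and let $V=n^\tau$ with $0<\tau\le1/3$. There is $\beta^*\in\mathcal V_n$ with
$$\|\beta^*\|_2\le4MV/\sqrt n,\qquad\|\psi_{\beta^*}-\psi_0\|_n^2=O_P^+(V^{-2\gamma}).$$

*Proof.* Put $\nu=\lceil V^2\rceil$. Form $G=\lfloor n/\nu\rfloor$ disjoint groups of $\nu$ observations. For large $n$ we have $G\ge n/(4V^2)$. Let $f_b$ minimize $d_0(\cdot,\psi_0)$ over combinations of the basis functions of group $b$ with $L_1$-norm at most $M$.

Call group $b$ good if $d_0(f_b,\psi_0)\le\epsilon$. By Assumption 1 we can choose $\epsilon=O^+(\nu^{-\gamma})$ so that each group is good with probability at least $1/2$. The groups are independent, so with probability tending to one at least $G/4$ are good. If this fails, set $\beta^*=0$.

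Otherwise let $\psi_{\bar\beta}$ be the average of the good $f_b$. Their coefficient vectors have disjoint supports, so
$$\|\bar\beta\|_2\le2M/\sqrt G\le4MV/\sqrt n .$$
Write the vector of values of $1\{b\text{ good}\}(f_b-\psi_0)$ as $e_b'+e_b''$, where $e_b'$ is supported on group $b$ and $e_b''$ on its complement. Then $\|\sum_be_b'\|_n\le M+1$. Observations outside group $b$ are independent of $f_b$, so $E\|e_b''\|_n\le\sqrt\epsilon$. Consequently,
$$\|\psi_{\bar\beta}-\psi_0\|_n\le\frac4G\Big(M+1+\sum_b\|e_b''\|_n\Big)=O_P(G^{-1}+\sqrt\epsilon).$$
Here $G^{-1}\le4V^2/n\le4V^{-\gamma}$. Finally, let $\beta^*$ be the orthogonal projection of $\bar\beta$ onto $\mathcal V_n$. This preserves $H\bar\beta$ and does not increase the Euclidean norm. ∎

The vector $\beta^*$ is feasible for both estimators in Theorem 2, and both feasible sets lie in the $L_1$-ball of radius $2^{d+2}MV$. Lemma 3 applies with $b_n=V^{-2\gamma}$.

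For (i), $V^{-2\gamma}=V^2/n=n^{-\gamma/(\gamma+1)}$. The remaining term $(V/n)^{2/3}=n^{-(2\gamma+1)/(3\gamma+3)}$ is no larger, because $\gamma\le1$. For (ii), $V^{-2\gamma}=(V/n)^{2/3}=n^{-2\gamma/(3\gamma+1)}$. ∎

## Appendix C. Proof of Proposition 1

Here and below we use the following fact. If $d=2$ and $f$ is $\psi_\beta$ plus a constant, then the mixed difference
$$f(x',y')-f(x,y')-f(x',y)+f(x,y)$$
equals the sum of $\beta_i^{xy}$ over the observations in $(x,x']\times(y,y']$.

We work in the plane and rescale to the unit square. Put $m=\lfloor\sqrt n\rfloor$, $\psi_0=1\{x\ge0,y\ge0\}$ and $Y=\psi_0(X)$. Give the origin $o$ mass $\log(6/\delta)/n$. Give mass $\delta/(18n)$ to each of the six points
$$(m,m),\quad(0,m),\quad(m,0),\quad(-1,-m-1),\quad(0,-m-1),\quad(1,-m-1).$$
Divide the remaining mass equally among the $4m+1$ main points: $z_g=(g,m+1-g)$ for $0\le g\le m$, and the three reflections of each of $z_1,\dots,z_m$ in the axes.

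For large $n$, the following hold together with probability at least $1-\delta$. None of the six points is observed. The origin is observed $k$ times, with $1\le k\le K_\delta$ for a constant $K_\delta$. Each main point is observed at least $m/8$ times. In particular, $\psi_0$ is a basis function.

Take $f\in D^+(\mathcal E_n)$ and put $\epsilon^2=d_0(f,\psi_0)$. Constants below may depend on $\delta$. At the origin and the six points, $|f-\psi_0|\lesssim m\epsilon$. Let $T$ and $T_g$ be the sums of the interaction coefficients with knots $o$ and $z_g$, respectively.

For $g\ge1$, the half-open rectangle with vertices $z_g$ and its reflections contains no observed point except $o$ and $z_g$. The mixed difference of $\psi_0$ over it is $1$. The mixed difference of $\psi_0$ over $(0,m]^2$ is $0$. Hence
$$\frac1m\sum_{g=1}^m|T+T_g-1|\lesssim\epsilon,\qquad\Big|\frac1m\sum_{g=1}^mT_g\Big|\lesssim\epsilon .$$
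It follows that $|T-1|\lesssim\epsilon$ and $m^{-1}\sum_{g\ge1}|T_g|\lesssim\epsilon$.

On the other hand, (1) gives
$$T=k\Big(a\{x\ge0\}-a\{x\ge1\}+\sum_{g=1}^ma\{z_g\}\Big).$$
Each $z_g$ is maximal among the observations, so $|a\{z_g\}|\le8|T_g|/m$. For $t\in\{0,1\}$, the increment $f(t,-m-1)-f(t-1,-m-1)$ equals $a\{x\ge t\}$ times the number of observations with first coordinate $t$. Thus $|a\{x\ge t\}|\lesssim\epsilon$. We obtain $|T|\lesssim\epsilon$, and therefore $1\lesssim\epsilon$. ∎

## Appendix D. Proof of Theorem 1

### D.1. Proof of part (i)

For each square whose center has been observed, take the interaction basis function at the rightmost center observation, with coefficient $c_j$. Let $\psi_{\beta^*}$ be the sum of these terms. Then $\|\beta^*\|_1<1$.

Each term vanishes on the components of the other squares. If the center of $Q_j$ is observed, $\psi_{\beta^*}$ can differ from $\psi_0$ on the components in $Q_j$ only at center points at or to the right of the chosen knot. These include one observation, and by exchangeability their expected mass is at most $1/(n+1)$.

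If the center is not observed, the error is confined to the sides and the background. Their total mass is at most $2\omega_jm^{-2\gamma}\le2\pi_j^\gamma$, where $\pi_j=\omega_jm^{-2}$ is the mass of the center. Hence the expectations of both $d_0(\psi_{\beta^*},\psi_0)$ and $\|\psi_{\beta^*}-\psi_0\|_n^2$ are at most
$$\sum_jc_j^2\big\{n^{-1}+2\pi_j^\gamma(1-\pi_j)^{n-1}\big\}\lesssim n^{-\gamma}.$$
This verifies Assumption 1. Lemma 3 with $V=1$ gives the rate of HAL. ∎

### D.2. Two constraints on functions in the PC model

Fix a deterministic sequence $j=j_n$ such that $n^{1/(2\gamma+2)}\le m\le n^{2/5}$, and work in $Q_j$. Let $k$ be the number of center observations. For either wall, let $N_g$ be the number of observations in cluster $g$. Its mean is $\mu_g=n\omega_j|J_g|/(4m)$.

Let $\mathcal A$ be the event that:

- the background contains no observation;
- any two observations in the same wall are comparable, and no two in the center are;
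- $k\le2n\omega_j/m^2$, and $N_g\ge\mu_g/2$ for every cluster of both walls.

The first condition fails with probability at most $\omega_j\to0$. The second can fail only if two values of $u$ are within $\eta$ of each other, which has probability $O(n^2e^{-m})$. The third follows from Chernoff bounds, since all the means are at least $n^{1/5}\omega_j$. Thus $P(\mathcal A)\to1$.

For $f=b+\psi_\beta\in D^+(\mathcal E_n)$, let $T$ be the sum of $\beta_i^{xy}$ over the center observations. Write $E_S$ and $E_B$ for averages under the normalized side and background components.

**Lemma 5.** On $\mathcal A$, every $f\in D^+(\mathcal E_n)$ satisfies $|T|\lesssim\|\beta\|_1/m$. If also
$$|N_g/\mu_g-1|\le1/m\quad\text{for every cluster of both walls}, \tag{3}$$
then $|T|\lesssim E_B|f|/m$.

*Proof.* The orthant at a center observation contains only that observation and those on the upper right side. Put $F_k=kF+\frac121_{(-m/2,m/2)}$. By (1) and (2),
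$$T=a(\text{center})+k\,a(\text{upper right side})=\int_{\text{core}}\{F_k(x)+F_k(y)\}\,da .$$
We bound the integral of $F_k(x)$ using the lower wall. The left wall handles $F_k(y)$ in the same way, with the coordinates exchanged.

If observation $i$ is in cluster $g$ of the lower wall, then
$$\beta_i^y-\beta_i^{xy}=a\{x<x_i,\ y\ge y_i\}=a_0+a(\text{core}\cap\{x<g\}).$$
Here $a_0$ is the $a$-measure of the left wall and of the squares to the upper left, so it does not depend on $i$. The lower wall contributes nothing, because its observations are totally ordered.

Let $J_{k,g}$ be the jump of $F_k$ at $g$. These jumps sum to zero, and $\sum_{g>x}J_{k,g}=-F_k(x)$ for $x\notin\mathcal G$. Therefore
$$\int_{\text{core}}F_k(x)\,da=-\sum_gw_gS_g,\qquad w_g=\frac{J_{k,g}}{N_g},\qquad S_g=\sum_{i\text{ in cluster }g}(\beta_i^y-\beta_i^{xy}).$$
Since $|J_{k,g}|\le(k+1)|J_g|$, the event $\mathcal A$ gives $|w_g|\lesssim1/m$. This proves the first assertion.

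For the second, fix $x\in(4m,5m)$ and define
$$\varphi(y)=2f(-x,y)-f(x,y),\qquad y\in I=(-12m,-4m).$$
The only observations with second coordinate in $I$ are those of the lower wall, and their first coordinates lie between $-x$ and $x$. At such an observation, $\varphi$ jumps by $2\beta_i^y-(\beta_i^y+\beta_i^{xy})$. Hence $\varphi$ increases by $S_g$ across the vertical range of cluster $g$, and is constant on each gap left in $I$ by these ranges.

Summation by parts gives
$$\sum_gw_gS_g=\sum_{\text{gaps }L}(w_{L-}-w_{L+})\,\varphi(L),$$
where $w_{L-}$ and $w_{L+}$ are the weights of the clusters just below and above $L$. A missing cluster has weight zero.

Every gap has length at least $m/4$, except for those between consecutive integers of $\mathcal G$. These have length at least $1/2$, and their two clusters share the same $J_{k,g}$ and $\mu_g$. By (3), their weights differ by $O(m^{-2})$. In all cases $|w_{L-}-w_{L+}|\lesssim m^{-2}|L|$, so
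$$\Big|\sum_gw_gS_g\Big|\lesssim m^{-2}\int_I|\varphi(y)|\,dy .$$
Averaging over $x\in(4m,5m)$ bounds this by a constant times $m^{-3}\int_{\mathcal B}|f|\lesssim E_B|f|/m$. ∎

For given $\theta$ and $U$, and with $r,h$ as in Section 4.1, define
$$\Delta_pf=f(r+1,h)-f(-r,h)+f(-r,-h)-f(r,-h).$$
Then $\Delta_p\psi_0=c_j$. Call $\theta$ *admissible* if it is more than $\eta$ away from the value of $\theta$ of every side observation. The inadmissible values have probability at most $6n\eta\le1/2$ for large $n$.

**Lemma 6.** On $\mathcal A$, for admissible $\theta$, all $U$ and $p$, and every $y_0\in(m/2,m)$,
$$\Delta_pf=T+f(p+1+\theta,y_0)-f(p+\theta,y_0).$$

*Proof.* Suppose that a side observation has parameters $r'\le r$ and $h'\le h$. Then $0\le r-r'\le\eta$, contrary to admissibility. So the only observations in $(-r,r]\times(-h,h]$ are those of the center, and
$$\Delta_pf=T+f(r+1,h)-f(r,h).$$
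An observation in $(r,r+1]\times(y_0,h]$ would lie on the upper right side and would again have $r'\le r$ and $h'\le h$. The mixed difference of $f$ over this rectangle is therefore zero. ∎

### D.3. Proof of part (ii)

Let $m$ be the smallest power of two with $m\ge n^{1/(2\gamma+2)}$. Then $m\le2n^{3/10}$ and $\mu_g/m^2\gtrsim n^{1/10}\omega_j$. By Chernoff bounds, $\mathcal A$ and (3) hold with probability tending to one. On this event take any $f\in D^+(\mathcal E_n)$ and put $e=f-\psi_0$.

Let $t_p=\min(p-m+1,\,2m-p)$ for $m\le p<2m$, and $t_p=0$ otherwise. Then $t_p\le m$, $|t_p-t_{p-1}|\le1$ and $\sum_pt_p\ge m^2/4$. Multiply the identity of Lemma 6 by $t_p$ and sum by parts. Using $\Delta_p\psi_0=c_j$, we get
$$c_j\le|T|+\frac4m\sum_{p=m}^{2m-1}|\Delta_pe|+\frac4{m^2}\sum_{p=m}^{2m}|f(p+\theta,y_0)| .$$
Average over admissible $\theta$, over $U$, and over $y_0\in(m/2,m)$. The second term becomes $O(E_S|e|)$, and the third becomes $O(E_B|f|/m)$. Lemma 5 then gives
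$$c_j\lesssim E_S|e|+\frac{E_B|f|}m\le E_S|e|+\frac{E_B|e|}m+\frac{c_j}m .$$
For large $n$ the last term can be absorbed on the left. By Jensen's inequality and the masses in Section 4.1,
$$c_j^2\lesssim E_Se^2+m^{-2}E_Be^2\le\frac{m^{2\gamma}}{\omega_j}\,d_0(f,\psi_0).$$
Since $j\asymp\log n$, this yields $d_0(f,\psi_0)\gtrsim n^{-\gamma/(\gamma+1)}(\log n)^{-4\rho-6}$, uniformly in $f$. ∎

### D.4. Proof of part (iii)

Put $V=n^{1/(3\gamma+1)}$ and $\ell=\lceil V^{2\gamma}\rceil$, so that $n\ell^{-3/2}\asymp V$. We must bound the clipped error below by $1/\ell$, up to logarithms.

For each $C>0$, Lagrange duality gives a $\lambda\ge0$ such that the coefficient vector $\hat\beta$ of $\hat\psi_C$ minimizes
$$\tfrac12\|Y-H\beta\|_2^2+\lambda\Omega(\beta)\quad\text{over }\mathcal V_n .$$
For PC-HAGL, $\Omega(\beta)=\|\beta\|_1$, and we set $\lambda_0=\sqrt\ell/16$. For PC-HAR, $\Omega(\beta)=\frac12\|\beta\|_2^2$, and we set $\lambda_0=\ell^2$. The events used below do not depend on $C$.

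**Large penalties miss the signal.** Take $\beta^*$ from Lemma 4, and let $e^*$ be the vector of values of $\psi_{\beta^*}-\psi_0$. Apply Lemma 2 with its parameter chosen so that $B=\sqrt\ell/32$. Then $R=\|e^*\|_2^2+A^2=O_P^+(n/\ell)$. Comparing the objective at $\hat\beta$ and $\beta^*$, and using $Az\le(A^2+z^2)/2$ twice, gives
$$\lambda\Omega(\hat\beta)\le\lambda\Omega(\beta^*)+R+B\|\hat\beta-\beta^*\|_1 .$$
If $\lambda\ge\lambda_0$, this implies, for PC-HAGL and PC-HAR respectively,
$$\|\hat\beta\|_1\le3\|\beta^*\|_1+\frac{2R}{\lambda_0},\qquad\|\hat\beta\|_2\lesssim\|\beta^*\|_2+\frac{\sqrt R}\ell+\frac{B\sqrt N}{\ell^2}.$$
In both cases $\|\hat\beta\|_1=O_P^+(V)$, uniformly over these radii. This also holds for $C=0$.

Now let $m$ be the smallest power of two exceeding $V(\log n)^{K'}$. Choose $K'$ large enough that the preceding bound is $o_P(c_jm)$. For large $n$ this $m$ lies in the range of Section D.2. From here on we work on the corresponding event $\mathcal A$.

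Put $f=\hat\psi_C$. Lemma 5 gives $|T|\lesssim\|\hat\beta\|_1/m$, and
$$\sum_p|f(p+1+\theta,y_0)-f(p+\theta,y_0)|\le\|\hat\beta\|_1 .$$
By Lemma 6, with probability tending to one, for every admissible $\theta$ and every $U$, at least half of the indices $p$ satisfy $|\Delta_pf|\le c_j/2$. For each such index, $|f-\psi_0|\ge c_j/8$ at one of the four points. Clipping preserves this inequality, because $0\le\psi_0\le1/2$. These points carry at least $1/16$ of the mass of the sides. Hence
$$d_0([\hat\psi_C],\psi_0)\gtrsim c_j^2\omega_jm^{-2\gamma},$$
which is $1/\ell$ up to logarithms.

**Small penalties fit noise.** Suppose that $\lambda<\lambda_0$. Let $Z_1<\dots<Z_q$ be the observations in cluster $3m$ of the lower wall. This cluster has mass at least $\omega_j/8$, so $q\ge n\omega_j/16$. On it $\psi_0=0$, and the outcomes $Y_1,\dots,Y_q$ are independent uniform signs. Put $z_i=\hat\psi_C(Z_i)$.

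No other observation has a coordinate in the corresponding range of this cluster. For $i\ge2$, the difference between the rows of $H$ at $Z_i$ and $Z_{i-1}$ is therefore the vector $\chi_i$ that equals $1$ at the three basis functions with knot $Z_i$ and $0$ elsewhere. For $v\in\mathbb R^q$ with $v_1=v_q=0$, define
$$\delta=\frac13\sum_{i=2}^q(v_i-v_{i-1})\chi_i\in\mathcal V_n .$$
Then $H\delta$ equals $v$ on the cluster. It vanishes at all other observations, because the increments of $v$ sum to zero. Moreover,
$$\|\delta\|_1=\sum_i|v_i-v_{i-1}|,\qquad\langle\delta,\hat\beta\rangle=\tfrac13\langle\mathcal Lv,z\rangle,$$
where $(\mathcal Lv)_i=2v_i-v_{i-1}-v_{i+1}$ and $v$ is extended by zero. Optimality along $\pm\delta$ gives, for PC-HAGL and PC-HAR respectively,
$$|\langle Y-z,v\rangle|\le\lambda\|\delta\|_1,\qquad\langle Y,v\rangle=\langle z,\,v+\tfrac\lambda3\mathcal Lv\rangle. \tag{4}$$

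Choose $\lfloor q/(\ell+1)\rfloor$ disjoint runs of $\ell+1$ consecutive indices. For a given run, let $v$ take the values $\sin^2(\pi i/\ell)$, $0\le i\le\ell$, on the run and vanish elsewhere. Then $\|v\|_2^2=3\ell/8$ and $\|\delta\|_1\le2$. Also $\mathcal Lv$ is supported on the run, with entries at most $2\pi^2/\ell^2$ in absolute value.

By the Paley–Zygmund inequality, $|\langle Y,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. The runs are independent, so with probability tending to one this holds for at least one eighth of them.

For PC-HAGL we have $\lambda\|\delta\|_1\le\|v\|_2/4$. For PC-HAR we have $\|v+\frac\lambda3\mathcal Lv\|_2\lesssim\|v\|_2$. Thus (4) and the Cauchy–Schwarz inequality give $\sum z_i^2\gtrsim1$ on each of these runs. Since $\sum\min(z_i^2,1)\ge\min(\sum z_i^2,1)$, there is a constant $c>0$ such that
$$\sum_{i=1}^q[z_i]^2\ge\Gamma:=cq/\ell \tag{5}$$
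for all radii with $\lambda<\lambda_0$. Note that $\Gamma\gtrsim n^{1/2}(\log n)^{-2}$.

**From fitted values to prediction error.** Condition on the observations outside the cluster, on $q$, and on the outcomes in the cluster listed by first coordinate. The first coordinates in the cluster are then uniform order statistics. Their normalized spacings can be written as
$$D_i=E_i/(E_0+\dots+E_q),$$
where the $E_i$ are independent standard exponentials and $D_i$ is the spacing after $Z_i$.

Consider the fits obtained after moving the $q$ observations, in order, to equally spaced positions in the cluster with $U=0$. They are determined by the conditioning variables. On $\mathcal A$ the move does not change $H$, so these fitted vectors agree with the actual ones at every radius.

For $C<C'$, the fitted vectors are projections of $Y$ onto nested convex sets. Their squared distance is at most the difference of their residual sums of squares, and these sums lie in $[0,n]$. Hence the clipped vectors $[z]$ on the path that satisfy (5) have a Euclidean $1$-net consisting of at most $n+1$ of them.

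For each vector in this net,
$$E\exp\Big(-\sum_iE_i[z_i]^2\Big)=\prod_i(1+[z_i]^2)^{-1}\le e^{-\Gamma/2}.$$
So $\sum_iE_i[z_i]^2\ge\Gamma/4$ throughout the net, except with probability $(n+1)e^{-\Gamma/4}$. With probability tending to one, we also have $\max_iE_i\le2\log n$ and $\sum_iE_i\le2q$. The triangle inequality then shows that every vector on the path satisfying (5) has
$$\sum_iD_i[z_i]^2\ge\frac1{2q}\Big(\frac{\sqrt\Gamma}2-\sqrt{2\log n}\Big)^2\gtrsim\frac1\ell .$$

Finally, take a new point of the cluster whose first coordinate lies in the spacing after $Z_i$, more than $\eta$ from its ends. Every basis function has the same value there as at $Z_i$. Therefore
$$d_0([\hat\psi_C],\psi_0)\ge\frac{\omega_j}8\Big(\sum_iD_i[z_i]^2-8n\eta\Big)\gtrsim\frac{\omega_j}\ell .$$
Together with the bound for large penalties, this covers every $C\ge0$ and proves (iii). ∎
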